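# Doubly Logarithmic Self-Directed Learning for All Semialgebraic Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-directed learning, the form of online classification in which the learner picks the order in which it labels a known pool of $n$ points, has been studied since the early 1990s. On random pools, choosing the order is known to cut the number of mistakes from order $\log n$ to order $\log\log n$ when the target is a single halfspace. No comparable guarantee was available for polytopes, polynomial classifiers or neural networks. We give a deterministic learner which, with high probability over the pool, a) makes $O(\log\log n)$ mistakes on uniform and Gaussian pools for every semialgebraic class, b) allows any number of labels, c) makes only $O(\log(1/\sigma))$ further mistakes on adversarial pools perturbed by Gaussian noise of size $\sigma$. Matching lower bounds hold already for decision trees with six leaves. The constants depend on the dimension and on the class.

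## I. Introduction

The mistake bound model [1] is a basic model of sequential classification. A learner predicts the label of a point, sees the true label, and pays for each wrong prediction. For a binary class of fixed VC dimension, the halving algorithm labels any known pool of $n$ points with $O(\log n)$ mistakes. In adversarial or random order this cannot be improved, even for halfspaces [5].

In self-directed learning [2] the learner also chooses which point to label next. It can then arrange for its mistakes to be rare and informative. We determine how much this helps on random and smoothed pools for semialgebraic classifiers, that is, those described by a bounded number of polynomial inequalities of bounded degree.

### A. Related work

Goldman and Sloan [2] obtained mistake bounds independent of $n$ for simple classes such as axis-parallel boxes. Ben-David, Eiron and Kushilevitz [3] constructed classes of VC dimension three with arbitrarily large self-directed mistake bound. Devulapalli and Hanneke [4] characterized the optimal bound by a combinatorial game, and one-sided feedback was recently studied in [7].

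The closest work is that of Diakonikolas, Kontonis, Tzamos and Zarifis [5]. They label $n$ uniform points of the sphere in $\mathbb R^d$ with $O(d\log\log n)$ mistakes when the target is a homogeneous halfspace. They also label 99% of an arbitrary pool with $\mathrm{poly}(d)$ mistakes. An efficient halfspace learner with $O(d\log n)$ mistakes on arbitrary pools is given in [6]. The doubly logarithmic analysis of [5] tracks the angle between two weight vectors, and so is tied to a single linear boundary. We know of no earlier $o(\log n)$ bound on random pools for intersections of halfspaces, quadratic classifiers or ReLU networks.

Our proof borrows the following tools.

- We use a version of Forster's transform [8], which [5] brought to self-directed learning.
- We use cuttings [9], [10] and barycentric spanners [15].
- Our cells keep bounded degree in the manner of vertical decompositions [11].
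- Lemma 6 is a Remez-type inequality for algebraic functions, a subject treated by complex analysis in [13], [14].
- Lemma 7 adapts a step of the Yomdin–Gromov parametrization, as presented in [12].
- The recursion in our lower bound follows the idea of [3].

### B. Motivation and proposed approach

The question is whether the exponential gain in [5] belongs to linear classifiers or to well-spread data. We show that it belongs to the data. Our contributions are:

i. We give a learner that makes $O(\log\lambda)$ mistakes for every semialgebraic class, where $\lambda$ is a deterministic measure of the irregularity of the pool (Theorem 1).

ii. We deduce the bound $O(\log\log n)$ on random pools, and $O(\min\{\log n,\ \log\log n+\log(1/\sigma)\})$ on smoothed pools in the sense of [16] (Corollary 1).

iii. We prove that both rates are optimal in every dimension $d\ge2$ (Theorem 2).

iv. We show that the rates can be attained without knowing the distribution or the complexity of the target.

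## II. Problem setup and notations

The learner is given a pool $X\subset\mathbb R^d$ of $n\ge16$ points, labeled by an unknown function $f$. At each step it picks an unlabeled $x\in X$, predicts its label, and is told $f(x)$. It must label all of $X$.

**Definition 1.** For integers $d,k,\Delta\ge1$, the class $\mathcal C(d,k,\Delta)$ consists of the functions
$$f(x)=F(\operatorname{sign}P_1(x),\dots,\operatorname{sign}P_k(x)).$$
Here the $P_j$ are real polynomials of degree at most $\Delta$, and $F$ is any map from $\{-1,0,1\}^k$ to a label set. We write $M(X)$ for the least worst-case number of mistakes of a deterministic learner on $X$ over this class.

**Assumption 1.** The points $X_1,\dots,X_n$ of the pool are independent and follow one of two models.

(a) They have a common density on $[0,1]^d$ whose supremum is at most $\kappa$ times its infimum.

(b) $X_i\sim\mathcal N(z_i,\sigma^2I)$, with arbitrary centers $z_i\in[-1,1]^d$ and $0<\sigma\le1$.

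**Definition 2.** A set has *complexity* at most $K$ if it is a Boolean combination of sign conditions on at most $K$ real polynomials, of degree at most $K$, in at most $K$ variables. The complexity of a map is that of its graph. The size of the coefficients plays no role.

The next two definitions use constants $K_1,\dots,K_d$ and $K_*$. They depend only on $d,k,\Delta$ and are fixed in Section IV.

**Definition 3.** A *cell* $S=S_d$ is given by *walls* $a_i,b_i:\mathbb R^{i-1}\to\mathbb R$ of complexity at most $K_i$, through
$$S_0=\mathbb R^0,\qquad S_i=\{(y,s):y\in S_{i-1},\ a_i(y)<s<b_i(y)\}.$$
The function $b_i-a_i$ on $S_{i-1}$ is the $i$th *width*, and it must be positive. The *chart* $\chi_S:(0,1)^d\to S$ is the bijection that sets $x_i=a_i+t_i(b_i-a_i)$ for $i=1,\dots,d$ in turn.

Given $w\in(0,\infty)^d$ and $\delta>0$, the cell is

- *$w$-bounded* if for every $i$ its $i$th width is everywhere at most $w_i$;
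- *thin* if for some $i$ its $i$th width is everywhere less than $\delta w_i$;
- *fat* if for every $i$ its $i$th width is everywhere at least $\delta w_i$.

**Definition 4.** For $\lambda\ge3$, the pool is *$\lambda$-regular* if there are at most $\lambda$ disjoint open axis-parallel cubes $U$, containing all but at most $\lambda$ of its points, with the following property. Each $U$ has an intensity $\nu_U>0$ with $\nu_U\operatorname{vol}(U)\le e^\lambda$, and every $G\subset U$ of complexity at most $K_*$ satisfies
$$\nu_U\operatorname{vol}(G)\ge\lambda\ \Longrightarrow\ X\cap G\ne\emptyset,\tag{1}$$
$$|X\cap G|\le\lambda\,(1+\nu_U\operatorname{vol}(G)).\tag{2}$$

**Other notations.** The vector $\varphi(x)\in\mathbb R^p$ lists the monomials of degree at most $k\Delta$, so $p=\binom{d+k\Delta}{d}$. We use the Euclidean norm on $\mathbb R^p$ and the sup norm on chart coordinates. Logarithms are natural. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $d,k,\Delta$.

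## III. Algorithm and features

### A. Basic principle and description

Suppose the learner copies the label of a very close neighbor and is wrong. It has then located a point of the decision boundary very accurately. This gives an almost exact linear equation for the coefficients of a polynomial that vanishes on the boundary, and there are fewer than $p$ independent equations of this kind. So a bounded number of mistakes reduces a region with $m$ points to a few thin regions with $m^{1-\Omega(1)}$ points each.

This recursion has depth $O(\log\log n)$, but it branches into polylogarithmically many regions. Treating them separately would cost too much. However, the equations from all regions concern the same polynomial. After a suitable linear change of coordinates, one bounded batch of mistakes advances a constant weighted fraction of all the regions.

The algorithm uses an operation called *splitting*, specified in Lemma 1. Given a $w$-bounded cell, a number $\delta$, a map $\psi$ and a set $Z$, it cuts the cell into at most $B$ thin or fat pieces. That lemma also supplies an exponent $c$. Put
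$$N=2d\big(c+3+(c+1)(2p+1)\big),\qquad m_0=\max\{\lambda^2,(4p^2)^N\},\qquad\theta=\frac1{4B^2}.$$

A *node* is a $w$-bounded cell inside one of the cubes $U$, together with $w$ and a depth. Its *size* is $m=\nu_Uw_1\cdots w_d$, and its scales are
$$\delta=m^{-1/N},\qquad\varepsilon=\delta^{c+1},\qquad\eta=\varepsilon^{2p+1},\qquad\tau=1/\lceil2\delta^{-c}/\eta\rceil.\tag{3}$$
A thin piece becomes a *child node* as follows. We replace $w_i$ by $\delta w_i$ in one coordinate where it is thin, and increase the depth by one. The child has size $m^{1-1/N}$.

To *prepare* a node with $m\le m_0$, set it aside as *terminal*. To prepare any other node, split it with $\psi=0$ and $Z=\emptyset$. The thin pieces become child nodes and are prepared in turn. The fat pieces become *tasks*, which keep the node's $w$, size, scales and depth. A task of depth $j$ has weight $\theta^j$. Preparation involves no predictions.

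When a task is split, two pool points in a fat piece $S'$ are *neighbors* if their preimages under $\chi_{S'}$ are within distance $2\tau$.

> **Algorithm 1: Labeling Along Cells (LAC)**
>
> **Input:** a $\lambda$-regular pool, with its cubes and intensities.
>
> 1. Prepare each cube as a node of depth 0, with $w$ given by its side lengths.
> 2. While tasks remain, run the following *round*.
>    - (a) Normalize the task weights to $\omega_S$ with sum 1, and take the maps $\psi_S$ of Lemma 2. Queue the tasks by nondecreasing $\delta_S$. Set $W=\{0\}\subset\mathbb R^p$.
>    - (b) Begin a *pass*. Split each queued task $S$ with $\psi_S$ and $Z_S=\{x:\operatorname{dist}(\psi_S(x),W)\le\varepsilon_S\}$. Call $S$ *eligible* if none of its fat pieces lies in $Z_S$.
>    - (c) In each fat piece of each eligible task $S$, choose one pool point as a *seed* of weight $\omega_S$. By Lemma 3, label all seeds except for total weight at most $1/(4p^2)$.
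>    - (d) Process the queue from the front until it is empty. A task that is ineligible or has an unlabeled seed is postponed to the next round. For any other task $S$, in each fat piece, repeatedly predict for an unlabeled point $x$ the label of a labeled neighbor.
>      - At a mistake, replace $W$ by $W+\mathbb R\psi_S(x)$ and return to (b), leaving $S$ at the front.
>      - If all fat pieces are completed, $S$ is *solved* and deleted. Prepare its thin pieces as child nodes. The resulting tasks join the next round.
> 3. Label the remaining points by applying Lemma 3 repeatedly, halving their number each time.

### B. Feature - Generality

Polytopes with a bounded number of facets, polynomial threshold functions, multiclass linear rules and bounded decision trees with polynomial splits all fit Definition 1. So do ReLU networks of fixed architecture. Once the activation pattern is fixed, every unit's input is affine in $x$. A binary network with $u$ hidden units therefore lies in $\mathcal C(d,(u+1)2^u,1)$.

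### C. Feature - No side information

LAC takes the cubes and the class as input, but the resulting rates do not need them. Let $M_r(X)$ be the optimal mistake bound for $\mathcal C(d,r,r)$. This number, and a learner attaining it, depend only on $X$ and $r$.

Run these learners for $r=1,2,\dots$, looking up labels that are already known. Abandon the $r$th learner once it has erred more than $M_r(X)$ times. The classes are nested, so a target in $\mathcal C(d,r,r)$ costs at most $r(M_r(X)+1)$ mistakes.

## IV. Theoretical analysis of LAC

This section establishes three points:

i. A round costs a bounded number of mistakes and solves a constant fraction of the weight.

ii. There are $O(\log\lambda)$ rounds, and random pools have polylogarithmic $\lambda$.

iii. No learner has a better rate.

We begin with the three tools that the algorithm calls.

**Lemma 1 (Splitting).** There are integers $K_1,\dots,K_d,B,c\ge1$, depending only on $d,k,\Delta$, with the following property. Let $S$ be a $w$-bounded cell contained in a cube, and let $0<\delta\le1/2$. Let $\psi=A\varphi$ for a $p\times p$ matrix $A$, with $|\psi|\le1$ on $S$. Let $Z=\{Q_0\le0\}$ with $\deg Q_0\le2k\Delta$.

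Then $S$ is the disjoint union of a null set and at most $B$ cells. Each of these is $w$-bounded, is thin or fat, and lies inside or outside $Z$. Every fat piece $S'$ satisfies:

(L) $\psi\circ\chi_{S'}$ is $\delta^{-c}$-Lipschitz.

(R) For every fat cell $S''\subset S'$, with the same $w$ and $\delta$, and every polynomial $Q$ of degree at most $k\Delta$,
$$\sup_{S'}|Q|\le\delta^{-c}\sup_{S''}|Q|.$$

*Proof.* See Appendix A. ∎

The pieces obey the same bounds $K_i$ as $S$, so complexity does not grow with depth. We fix $K_*$ to bound the complexity of cells, of the null sets in Lemma 1, and of the images of subcubes under charts.

**Lemma 2 (Common coordinates).** Consider finitely many cells $S$, each contained in a cube, with positive weights $\omega_S$ of sum 1. There are an invertible matrix $A$ and numbers $\rho_S>0$ such that $\psi_S=\rho_SA\varphi$ satisfies $|\psi_S|\le1$ on $S$. Moreover, for every unit vector $u$, the cells with
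$$\sup_S|\langle u,\psi_S\rangle|\ge\frac1{4p^2}\tag{4}$$
have total weight at least $1/(2p)$.

*Proof.* See Appendix B. ∎

**Lemma 3 (Labeling most points).** Let $0<\gamma<1$. For any finite weighted set of points, a deterministic learner can label all but a $\gamma$ fraction of the weight with at most $C(d,k,\Delta,\gamma)$ mistakes.

*Proof.* See Appendix B. ∎

### A. Why is a round cheap?

**Lemma 4.** On a $\lambda$-regular pool, each round is well defined, makes at most $C$ mistakes, and solves tasks of total normalized weight at least $1/(4p)$.

*Proof.* Every task has $m>m_0$. Hence $\delta<1/(4p^2)$ and $\varepsilon\le1/3$.

*The neighbor graph is connected.* Let $S'$ be a fat piece of a task. Divide $(0,1)^d$ into cubes of side $\tau$. By Fubini's theorem, the image of each under $\chi_{S'}$ has volume at least $(\tau\delta)^dw_1\cdots w_d$. From (3) we have $\tau\ge\delta^{c+2}\eta$, so
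$$(\tau\delta)^dm\ge\delta^{N/2}m=\sqrt m\ge\lambda.$$
By (1), each image contains a pool point. Points that come from the same or from touching grid cubes are neighbors. So seeds exist, the neighbor graph on $X\cap S'$ is connected, and step (d) can always continue.

*A mistake gives a linear equation.* Let $P$ be the product of those $P_j$ that are not identically zero. It is a nonzero polynomial of degree at most $k\Delta$. The matrix $A$ of Lemma 2 is invertible, so there is a unit vector $q$ such that $\langle q,\psi_S\rangle$ is a multiple of $P$ for every task $S$.

Suppose step (d) errs at a point $x$ in a fat piece $S'$ of $S$, having copied the label of $x'$. Then some $P_j$ has different signs at $x$ and $x'$. The chart $\chi_{S'}$ is continuous by (L), because the coordinates of a point are linear functions of its image under $\psi_S$. Hence $P$ vanishes at a point $y$ on the image of the segment joining the preimages of $x$ and $x'$. By (L),
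$$|\psi_S(x)-\psi_S(y)|\le2\tau\delta^{-c}\le\eta_S.$$
Also $x\notin Z_S$, since $S$ is eligible. So $v=\psi_S(x)$ satisfies
$$|v|\le1,\qquad|\langle q,v\rangle|\le\varepsilon_S^{2p+1},\qquad\operatorname{dist}(v,W)>\varepsilon_S.\tag{5}$$

*There are fewer than $p$ such mistakes.* Suppose there are $p$ of them, with vectors $v_1,\dots,v_p$. By the order of the queue, their scales satisfy $\varepsilon_1\le\dots\le\varepsilon_p$. Let $e_1,\dots,e_p$ be the Gram–Schmidt basis of these vectors, and put $s_i=\sum_{l\le i}|\langle q,e_l\rangle|$. Expanding $v_i$ in this basis and using (5) gives
$$s_i\le s_{i-1}+\frac{\varepsilon_i^{2p+1}+s_{i-1}}{\varepsilon_i},\qquad s_0=0.$$
We claim that $s_i\le\varepsilon_i^{2(p-i)+1}$. By induction, both $s_{i-1}$ and $\varepsilon_i^{2p+1}$ are at most $\varepsilon_i^{2(p-i)+3}$. Thus $s_i\le3\varepsilon_i^{2(p-i)+2}$, which proves the claim. It follows that $s_p\le1/3$, contradicting $s_p\ge|q|=1$.

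The round therefore has at most $p$ passes. The seeds of a pass have total weight at most $B$, so step (c) can use Lemma 3 with $\gamma=1/(4p^2B)$. The round makes at most $C$ mistakes.

*Many tasks are solved.* The final $W$ is a proper subspace. Take a unit vector $u$ orthogonal to it, and let $S$ satisfy (4). In every pass we have $|\langle u,\psi_S\rangle|\le\varepsilon_S$ on $Z_S$.

The task $S$ arose as a fat piece during preparation, so it has property (R). If one of its own fat pieces lay in $Z_S$, then (R) would give
$$\sup_S|\langle u,\psi_S\rangle|\le\delta_S^{-c}\varepsilon_S=\delta_S<\frac1{4p^2},$$
contrary to (4). So $S$ is eligible in every pass in which it is queued. It is solved unless it is postponed because of an unlabeled seed. Such postponements affect weight at most $1/(4p^2)$ per pass. The solved weight is thus at least
$$\frac1{2p}-\frac p{4p^2}=\frac1{4p}.\qquad∎$$

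### B. The mistake bound

**Theorem 1.** On a $\lambda$-regular pool, LAC labels all points with at most $C\log\lambda$ mistakes, for every $f\in\mathcal C(d,k,\Delta)$.

*Proof.* A nonterminal node of depth $j$ has $1<\log m\le(1-1/N)^j\lambda$, so $j<N\log\lambda$. In particular, preparation ends, and every task has weight at least $\theta^{N\log\lambda}$.

Preparing a node of depth $j$ creates at most $B^{l+1}$ tasks of depth $j+l$. Their total weight is at most
$$\sum_{l\ge0}B^{l+1}\theta^{j+l}\le2B\theta^j.$$
So the initial total weight is at most $2B\lambda$.

Solving a task of depth $j$ removes weight $\theta^j$. It creates at most $B$ nodes of depth $j+1$, which add weight at most $2B^2\theta^{j+1}=\theta^j/2$. By Lemma 4, each round multiplies the total weight by at most $1-1/(8p)$. Hence no tasks remain after
$$1+8p\big(\log(2B\lambda)+N\log\lambda\,\log(1/\theta)\big)=O(\log\lambda)$$
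rounds, and step 2 makes $O(\log\lambda)$ mistakes.

We now count the points left for step 3. Each node has at most $B+B^2$ children, including those created through its tasks. The depth is at most $1+N\log\lambda$, so there are $\lambda^{O(1)}$ nodes and tasks in all. An unlabeled point lies in one of three places:

- outside the cubes, where there are at most $\lambda$ points;
- in a null set left by a preparation or by the last split of a solved task, each of which holds at most $\lambda$ points by (2);
- in a terminal node, each of which holds at most $\lambda(1+m_0)$ points by (2).

So $\lambda^{O(1)}$ points remain, and step 3 makes $O(\log\lambda)$ mistakes. ∎

**Lemma 5.** With probability at least $1-1/n$, the pool is $\lambda$-regular with $\lambda=C\kappa\log n$ under Assumption 1(a), and with $\lambda=(C\sigma^{-2}\log n)^d$ under Assumption 1(b).

*Proof.* See Appendix C. ∎

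**Corollary 1.** With probability at least $1-1/n$,
$$M(X)\le C(\log\log n+\log\kappa)\qquad\text{under Assumption 1(a)},$$
$$M(X)\le C\min\{\log n,\ \log\log n+\log(1/\sigma)\}\qquad\text{under Assumption 1(b)}.$$

*Proof.* Combine Theorem 1 with Lemma 5. The bound $C\log n$ holds for every pool, by running step 3 alone. ∎

**Remark 1.** The good event depends only on the pool. The target may be chosen after the pool is drawn.

**Remark 2.** The bound $O(\log\log n)$ also holds, with probability $1-O(1/n)$, for uniform points on the sphere in $\mathbb R^d$, $d\ge2$, which is the setting of [5]. Project radially onto the $2d$ faces of a cube and treat each face separately. The density ratio on a face is bounded. Also $|y|^\Delta P_j(y/|y|)=Q_1(y)+|y|Q_2(y)$ for polynomials $Q_1,Q_2$. Its sign is determined by those of $Q_1$, $Q_2$ and $Q_1^2-|y|^2Q_2^2$. So Corollary 1 applies with $\mathcal C(d-1,3k,2\Delta)$.

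### C. Can the rate be improved?

**Theorem 2.** Let $d\ge2$ and $k\ge4$, let there be at least two labels, and let $n$ be sufficiently large in terms of $d$. There is an absolute constant $c_0>0$ such that:

(a) If the pool is i.i.d. uniform on $[0,1]^d$ or standard Gaussian, then with probability at least $1-1/n$ every learner, even a randomized one, makes at least $c_0\log\log n$ expected mistakes on some target.

(b) For every $\sigma\in(0,1]$, there are centers in Assumption 1(b) for which the same holds with the bound $c_0\min\{\log n,\ \log\log n+\log(1/\sigma)\}$.

The targets are axis-parallel decision trees with six leaves.

*Proof.* See Appendix C. ∎

## V. Conclusion and future research

For $d\ge2$ and $k\ge4$, the self-directed mistake bound of $\mathcal C(d,k,\Delta)$ is $\Theta(\log\log n)$ on uniform and Gaussian pools. On the worst $\sigma$-smoothed pools it is $\Theta(\min\{\log n,\log\log n+\log(1/\sigma)\})$.

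These results settle the dependence on $n$ and $\sigma$ only. Our constants come from repeated quantifier elimination and are very large, and we make no claim about running time. For a single halfspace, [5] has far better dependence on $d$. It remains open whether the factor multiplying $\log\log n$ can be made polynomial in the number of parameters of the classifier.

## Appendix A: Two lemmas in one variable and proof of Lemma 1

Here "bounded" means bounded in terms of the complexity of the data. We use four standard facts about semialgebraic sets [17].

**(F1)** A set defined by a first-order formula of bounded length, from real constants and sets of bounded complexity, has bounded complexity.

**(F2)** If $G\subset\mathbb R^a\times\mathbb R^b$ has bounded complexity, then some map of bounded complexity selects a point from each nonempty fiber $G_y$.

**(F3)** A subset of $\mathbb R$ of bounded complexity has boundedly many boundary points. A function $u$ of one variable of bounded complexity is $C^1$ and monotone between boundedly many points. In particular $\int|u'|\le C\sup|u|$.

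**(F4)** A semialgebraic function on an open set is $C^1$ near every point outside a null set.

Uniformity in the coefficients follows by treating them as additional variables.

Given a finite set of *cuts* in $\mathbb R$, call an open interval *clean* if it contains no cut and its length lies in $[\delta,1]$. Adding cuts only shrinks the family of clean intervals. In Lemmas 6 and 7 we take $0<\delta\le1/2$, and $C$ denotes integers depending only on $K$.

**Lemma 6.** Let $y_1,\dots,y_r:\mathbb R\to\mathbb R$ have complexity at most $K$, with $r\le K$. There are at most $C$ cuts such that, for every clean $I$, every open interval $J\subset I$ and every $y$ in the span of the $y_j$,
$$\sup_I|y|\le(\delta|J|)^{-C}\sup_J|y|.$$

*Proof.* We first choose cuts so that on each clean interval either $y_1\equiv0$, or $y_1$ has no zero and
$$\sup_I|y_1|\le\delta^{-C}\inf_I|y_1|.\tag{6}$$

The graph of $y_1$ has empty interior. It therefore lies in the zero set of the product of its nonzero defining polynomials. This gives an identity $\sum_ig_i(s)y_1(s)^i=0$ of degree at most $K^2$, where we keep only the indices with $g_i\not\equiv0$.

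Cut at $\operatorname{Re}\zeta\pm\delta/4$ for every complex root $\zeta$ of every $g_i$. A clean interval is then at distance at least $\delta/4$ from all these roots. Factoring $g_i$ shows that $|g_i|$ varies on it by a factor of at most $(1+4/\delta)^{K^2}$.

Wherever $y_1\ne0$ on a clean interval, the two largest terms of the identity satisfy
$$0<|g_jy_1^j|\le|g_iy_1^i|\le K^2|g_jy_1^j|,\qquad i\ne j.$$
Cut at the boundary points of the sets defined by these conditions, and at those of $\{y_1=0\}$. On a clean interval, either $y_1\equiv0$ or one pair $(i,j)$ works throughout. In the second case $|y_1|^{i-j}$ is within a factor $K^2$ of $|g_j/g_i|$, which gives (6).

Now use induction on $r$, the case $r=0$ being trivial. Add cuts so that all $y_j$ are $C^1$ between cuts. For $j\ge2$, set $z_j=y_j$ on the intervals where $y_1\equiv0$, set $z_j=(y_j/y_1)'$ on the other intervals, and set $z_j=0$ at the cuts. These functions have bounded complexity. Add the cuts that the induction hypothesis provides for them.

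If $y_1\equiv0$ on $I$, we are done. Otherwise let $u=y/y_1$ and $\mu=\sup_J|u|$, which we may assume finite. By (F3), $\int_J|u'|\le C\mu$. So $|u'|\le2C\mu/|J|$ on at least half of $J$. This set has boundedly many components, so it contains an interval of length at least $|J|/C'$, with $C'$ bounded.

On $I$, the function $u'$ lies in the span of the $z_j$. The induction hypothesis therefore gives $\sup_I|u'|\le(\delta|J|)^{-C}\mu$, after enlarging $C$. Integrate over $I$, multiply by $y_1$, and use (6). Constant factors are absorbed in the exponent because $\delta|J|\le1/2$. ∎

**Lemma 7.** Let $h:\mathbb R\times(0,1)^r\to[-1,1]$ have complexity at most $K$. Suppose $h(s,\cdot)$ is $L$-Lipschitz for every $s$, where $L\ge1$. There are at most $C$ cuts such that, for every $t$, the function $h(\cdot,t)$ is $(CL/\delta)$-Lipschitz on each clean interval.

*Proof.* Let $D$ be the set of points near which $h$ is not $C^1$. It is null and has bounded complexity. By Fubini's theorem and (F3), only boundedly many slices $D_s$ have nonempty interior. Cut at these $s$.

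If $h(\cdot,t_0)$ is discontinuous at $s$, the Lipschitz condition makes $h(\cdot,t)$ discontinuous at $s$ for all $t$ near $t_0$. Then $s$ is a cut. Hence every $h(\cdot,t)$ is continuous between cuts.

For $\Lambda>0$, let $E$ be the set of $s$ for which some $(s,t)\notin D$ has $|\partial_sh(s,t)|>\Lambda$. Select such a point $t(s)$ by (F2), and put $u(s)=h(s,t(s))$. At all but finitely many points of $E$, the chain rule gives
$$\Lambda<|u'(s)|+L\|t'(s)\|_\infty.$$
Integrating and using (F3) yields $\Lambda|E|\le C'L$, with $C'$ bounded. Take $\Lambda=2C'L/\delta$, so that $|E|<\delta$, and cut at the boundary points of $E$. Every clean interval $I$ is now disjoint from $E$.

For almost every $t$, the line $\mathbb R\times\{t\}$ meets $D$ in a null, hence finite, set. For such $t$, the continuous function $h(\cdot,t)$ is $\Lambda$-Lipschitz on $I$. Continuity in $t$ extends this to all $t$. ∎

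**Proof of Lemma 1.** We treat the coordinates from last to first, and define $K_d,\dots,K_1$ in that order.

A *tower* $T$ of level $i$ has a base $E\subset\mathbb R^i$ and walls $\alpha_j,\beta_j$ of complexity at most $K_j$ for $j>i$. It is built upward from $E$ as a cell is built from $\mathbb R^0$, and its $j$th width must lie in $(0,w_j]$. The words thin and fat refer to the widths with $j>i$. For $y\in E$, let $T(y)\subset\mathbb R^d$ be the part above $y$, and let $\chi(y;\cdot):(0,1)^{d-i}\to T(y)$ be its chart.

We also define when a set $G\subset\mathbb R^d$ is *full above* $y\in\mathbb R^i$. For $i=d$, this means $y\in G$. For $i<d$, it means that $G$ is full above $(y,s)$ for all $s$ in some open interval of length $\delta w_{i+1}$. A fat cell is full above the point $\mathbb R^0$.

Fix a cube $U\supset S$. For $i=d,\dots,0$, we construct disjoint towers of level $i$ with four properties.

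1. They cover $S$ up to a null set. Their points lie in $U\cap\{|\psi|\le1\}$ and satisfy the constraints $a_j<x_j<b_j$ of $S$ for all $j>i$.
2. Each is thin or fat, and lies inside or outside $Z$.
3. If $T$ is fat and $y\in E$, then $\psi\circ\chi(y;\cdot)$ is $\delta^{-c_i}$-Lipschitz. Also $\sup_{T(y)}|Q|\le\delta^{-c_i}\sup_G|Q|$ whenever $\deg Q\le k\Delta$ and $G\subset T(y)$ is full above $y$.
4. The number of towers, the exponent $c_i$ and the complexity of the bases are bounded in terms of $d,k,\Delta,K_{i+1},\dots,K_d$ alone.

At level $d$, take the parts of $U\cap\{|\psi|\le1\}$ inside and outside $Z$, with $c_d=0$. They are vacuously fat. At level 0, the nonempty towers are the cells required by the lemma. It remains to pass from a tower $T$ of level $i$ to towers of level $i-1$.

*Spanning points.* Every nonempty bounded subset of $\mathbb R^d$ contains points $z_1,\dots,z_p$ such that each of its points $x$ satisfies
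$$\varphi(x)=\sum_l\gamma_l\varphi(z_l)\quad\text{for some }|\gamma_l|\le2.\tag{7}$$
To see this, choose from its image under $\varphi$ a basis of the span whose volume is at least half the supremum. Apply Cramer's rule, and repeat points if the basis has fewer than $p$ elements. By (F1) and (F2), such points of $T(y)$ can be chosen as functions $z_l(y)$ of bounded complexity.

*Cuts.* Fix $y\in\mathbb R^{i-1}$. Cut at the boundary points of the slice $E_y=\{s:(y,s)\in E\}$. If $T$ is fat, add the following cuts, measuring $s$ in units of $w_i$ and extending all functions by zero for $s\notin E_y$:

- the cuts of Lemma 6 for the $p^2$ coordinates of the maps $s\mapsto\varphi(z_l(y,s))$;
- the cuts of Lemma 7 for the $p$ coordinates of $(s,t)\mapsto\psi(\chi(y,s;t))$.

The number of cuts is bounded uniformly in $y$. The statement that a tuple of cuts contains those boundary points and satisfies the conclusions of the two lemmas is first order. So by (F2), we may choose the cuts as functions $\xi_1(y),\dots,\xi_r(y)$ of bounded complexity.

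The walls $a_i,b_i$ have not been used in this choice. By property 4, the bound on the complexity of the $\xi_l$ depends only on $d,k,\Delta,K_{i+1},\dots,K_d$. We define $K_i$ to be this bound, enlarged if necessary to allow constant functions.

*New towers.* For each ordered pair $(\alpha,\beta)$ from the list $a_i,b_i,\xi_1,\dots,\xi_r$, consider the set of $y$ such that:

- $\alpha(y)<\beta(y)$ are consecutive distinct values of the list, and $\alpha,\beta$ are the first entries taking these values;
- the interval $I=(\alpha(y),\beta(y))$ lies in $E_y\cap(a_i(y),b_i(y))$ and has length at most $w_i$.

Divide this set according to whether $|I|<\delta w_i$. Each part is the base of a new tower $T'$, with walls $\alpha,\beta$ in coordinate $i$ and the walls of $T$ above. Each new wall is one of $a_i,b_i,\xi_l$, so it has complexity at most $K_i$.

Since $S$ is $w$-bounded, a point of $S\cap T$ is lost only if its $i$th coordinate equals a value of the list. These points form a null set. The new towers are disjoint, and properties 1 and 2 follow. So do the bounds in property 4 on the number of towers and on their bases.

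Suppose $T'$ is fat. Then $T$ is fat and $I$ is clean. By Lemma 7, the new chart composed with $\psi$ is $C\delta^{-c_i-1}$-Lipschitz in its first coordinate. It is $\delta^{-c_i}$-Lipschitz in the remaining coordinates by induction.

Finally, let $G\subset T'(y)$ be full above $y$, with interval $J\subset I$ of length $\delta w_i$. By (7), Lemma 6 and the induction hypothesis,
$$\sup_{T'(y)}|Q|\le2p\max_l\sup_{s\in I}|Q(z_l(y,s))|\le2p\,\delta^{-2C}\sup_{s\in J}\sup_{T(y,s)}|Q|\le2p\,\delta^{-2C-c_i}\sup_G|Q|.$$
Since $\delta\le1/2$, property 3 holds with a bounded exponent $c_{i-1}$. ∎

## Appendix B: Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** For each $S$, take points $z_l\in S$ satisfying (7), and let $G_S=\sum_l\varphi(z_l)\varphi(z_l)^T$. A cell has positive volume, so $\varphi(S)$ spans $\mathbb R^p$ and $G_S$ is positive definite. On positive definite matrices, consider
$$H\mapsto\sum_S\omega_S\log\operatorname{tr}(HG_S)-\frac1p\log\det H.$$
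This function is invariant under scaling, and on $\{\det H=1\}$ it tends to infinity with $\operatorname{tr}H$. So it has a minimizer. Put $A=H^{1/2}$ there. Setting the gradient to zero gives
$$\sum_S\omega_S\frac{AG_SA}{\operatorname{tr}(HG_S)}=\frac Ip.$$

Let $\rho_S=(4p\operatorname{tr}(HG_S))^{-1/2}$. By (7) and Cauchy–Schwarz, $|\psi_S|\le1$ on $S$.

For a unit vector $u$, the numbers
$$\frac{u^TAG_SAu}{\operatorname{tr}(HG_S)}=4p\sum_l\langle u,\psi_S(z_l)\rangle^2$$
lie in $[0,1]$ and have weighted mean $1/p$. So they are at least $1/(2p)$ on cells of total weight at least $1/(2p)$. For such a cell, some $l$ has $\langle u,\psi_S(z_l)\rangle^2\ge1/(8p^3)$, which implies (4). ∎

**Proof of Lemma 3.** We use the weighted cutting lemma [9], [10]. Given finitely many weighted hyperplanes in $\mathbb R^p$ and $\beta>0$, it covers $\mathbb R^p$ by at most $C(p,\beta)$ full-dimensional polyhedra, each with at most $p+1$ facets. The hyperplanes that meet the interior of any one polyhedron carry at most a $\beta$ fraction of the weight.

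Apply it with $\beta=\gamma/k$ to the hyperplanes $\varphi(x)^\perp$. If $\varphi(x)^\perp$ misses the interior of a polyhedron, then $\operatorname{sign}\langle\cdot,\varphi(x)\rangle$ is constant on each of its relatively open faces, including the interior.

A *guess* chooses a polyhedron and a face for the coefficient vector of each of $P_1,\dots,P_k$. There are boundedly many guesses. Each assigns a presumed sign vector to points carrying at least a $1-\gamma$ fraction of the weight.

Try the guesses in turn, looking up any label that is already known. For a given guess, group its points by presumed sign vector. Predict arbitrarily on the first point of each group, and copy that point's true label to the rest. Abandon the guess when a copied label is wrong.

Each attempt costs at most $3^k+1$ mistakes, and a correct guess is never abandoned. Stop at the first completed attempt. ∎

## Appendix C: Proofs of Lemma 5 and Theorem 2

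**Proof of Lemma 5.** Let $n(G)=|X\cap G|$ and $\mu(G)=\mathbb E\,n(G)$. We first show that, for $L=C\log n$, with probability at least $1-1/(2n)$ every $G$ of complexity at most $K_*$ satisfies
$$\mu(G)\ge L\ \Rightarrow\ n(G)>0,\qquad n(G)\le8\mu(G)+L.\tag{8}$$
The argument is the usual symmetrization, which does not need identically distributed points.

Let $n'(G)$ be the count for an independent copy of the pool. Suppose $G$ violates (8). With conditional probability at least $1/2$, we have $n'(G)\ge L/2$ in the first case, by Chebyshev's inequality, and $n'(G)\le2\mu(G)$ in the second, by Markov's inequality. Either way,
$$r=n(G)+n'(G)\ge L/2\quad\text{and}\quad|n(G)-n'(G)|\ge3r/5.$$

Swap each point with its copy independently with probability $1/2$. For a fixed $G$, Hoeffding's inequality bounds the probability of the displayed event by $2e^{-L/12}$. Sets of bounded complexity have bounded VC dimension [18], so they cut out at most $(2n)^{C'}$ subsets of the $2n$ points. Thus (8) fails with probability at most $4(2n)^{C'}e^{-L/12}\le1/(2n)$.

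Under Assumption 1(a), take the single cube $(0,1)^d$, with $\nu$ equal to $n$ times the infimum of the density. Then $\nu\le n$ and $\nu\operatorname{vol}(G)\le\mu(G)\le\kappa\nu\operatorname{vol}(G)$. So (8) gives regularity.

Under Assumption 1(b), let $R_0=\sqrt{2\log(4dn^2)}$ and $R=1+R_0$. With probability at least $1-1/(2n)$, every coordinate of every $X_i-z_i$ is at most $\sigma R_0$ in absolute value. The pool then lies in $[-R,R]^d$.

On this cube, the logarithm of each point's density has gradient of norm at most $2R\sqrt d/\sigma^2$. Divide the cube into $\lceil4R^2d/\sigma^2\rceil^d$ equal cubes $U$. Almost surely no point lies on their boundaries. On each $U$, the sum of the $n$ densities varies by a factor of at most $e$. Let $\nu_U$ be its infimum. Then $\nu_U\operatorname{vol}(U)\le n$, and (8) again gives regularity. ∎

**Proof of Theorem 2.** Let $\pi$ send $0,1,2,3$ to $1,3,0,2$. For $a\ne b$, put
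$$s(a,b)=\operatorname{sign}\big((a-b)(\pi(a)-\pi(b))\big).$$
The positive pairs are $\{0,1\}$, $\{0,3\}$ and $\{2,3\}$. So for each $a$, both signs occur as $b$ varies.

An *$r$-block* is a set of $4^r$ pool points $x^v$, indexed by $v\in\{0,1,2,3\}^r$, that are consecutive in the first coordinate. Their first coordinates must follow the lexicographic order of $v$. Their second coordinates must follow the lexicographic order of $(\pi(v_1),\dots,\pi(v_r))$.

*A block forces $r/4$ expected mistakes.* For a string $z$, let $f_z(x)=+1$ if $x_1$ is within the range of the block and the statements $x_1>x^z_1$ and $x_2>x^z_2$ have the same truth value. Otherwise let $f_z(x)=-1$. This is a tree with six leaves that uses four affine functions. If $v$ first differs from $z$ at position $j$, then $f_z(x^v)=s(v_j,z_j)$.

Fix the learner's randomness, draw $z$ uniformly, and condition on $z_1,\dots,z_{j-1}$. This determines the labels of all pool points except the block points with that prefix. So it also determines the first point $x^v$ with that prefix that the learner selects, and the prediction made there.

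With probability at least $1/4$, we have $z_j\ne v_j$ and $s(v_j,z_j)$ differs from that prediction. The mistake then occurs at a string that first differs from $z$ at position $j$. Hence these mistakes are distinct for different $j$, and their expected number is at least $r/4$.

*Part (a).* Let $b=4^r$ be the largest power of 4 not exceeding $\sqrt{\log n}$. Sort the pool by first coordinate and form $\lfloor n/b\rfloor$ consecutive groups of size $b$. The second coordinates remain i.i.d. and continuous. So each group is an $r$-block with probability $1/b!$, independently of the others.

For large $n$ we have $b\cdot b!\le\sqrt n$. The probability that there is no block is then at most $e^{-\sqrt n/2}\le1/n$. Since $r\ge\frac12\log_4\log n-1$, part (a) follows.

*Part (b).* If $\sigma>1/\log n$, put all centers at the origin and use part (a), which is unaffected by scaling.

Otherwise $\log(1/\sigma)\ge\log\log n$. Let $b=4^r$ be the largest power of 4 not exceeding $\min\{n,\sigma^{-1/2}/7\}$. Place $b$ centers as an $r$-block, with their first two coordinates in $\{1/b,2/b,\dots,1\}$. Give all other centers first coordinate $-1$.

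As in the proof of Lemma 5, with probability at least $1-1/n$ every coordinate moves by at most $\sigma R_0\le3\sqrt\sigma$. The spacing is $1/b\ge7\sqrt\sigma$, so the block survives the perturbation. Finally, $r=\Omega(\min\{\log n,\log(1/\sigma)\})$, which gives the claim. ∎
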